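\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\one}{\mathbbm 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{\bfseries\Large The Largest Eigenvalue of the Laguerre Unitary Process\\
in Continuous Time and Real Dimension}
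\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Laguerre Unitary Process is a random walk on $N\times N$ Hermitian matrices which, for $N\geq2$, cannot be embedded in a L\'evy process. We prove that its largest eigenvalue can nevertheless be interpolated, both in time and in dimension. For every real $N>0$, the Fredholm determinants of the analytically continued correlation kernel are the finite-dimensional distributions of a nondecreasing continuous-time process, although the kernel does not in general define a point process. It follows that the Fredholm determinant of the Whittaker kernel is a distribution function for all positive values of its two parameters, and that the associated solution of the $\sigma$-form of Painlev\'e~V has no poles on the positive half-line. The construction applies to any pair of driftless subordinators with completely monotone L\'evy densities and an exponential moment. For real $N\geq1$, the long-time limit interpolates the top particle of Dyson Brownian motion.
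\end{abstract}

\section{Introduction}

The Laguerre Unitary Process (LUP) was introduced by Ipsen~\cite{Ipsen} as a matrix version of the gamma process. It is the random walk $\{\mathbf L(k)\}_{k=0,1,\ldots}$ whose steps are independent positive definite $N\times N$ Hermitian matrices with density proportional to $e^{-\tr X}$. We measure time by the number of degrees of freedom $t=Nk$, so that $\E\, e^{-\tr S\mathbf L(k)}=\det(I+S)^{-t}$. By Gindikin's theorem~\cite{Gindikin}, this function is the Laplace transform of a probability measure only if $t\in\{0,1,\ldots,N-1\}$ or $t>N-1$. Hence, as stressed in~\cite{Ipsen}, there is no LUP in continuous time for $N\geq2$. The correlation kernel found in that paper, on the other hand, makes sense for all real times, and even for all real $N$. In this paper we show that, as far as the largest eigenvalue is concerned, the kernel describes a stochastic process on the whole range $t>0$, $N>0$.

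At a fixed time, the continuation to real $N$ is the Whittaker kernel of Borodin and Olshanski~\cite{BO}, with parameters $(z,z')=(t,N)$. For positive parameters it is known to be the kernel of a point process when $t$ and $N$ lie between the same two consecutive integers, and when one of them is an integer $n$ and the other exceeds $n-1$. Its Fredholm determinant is a Painlev\'e~V tau function~\cite{BD}. To our knowledge, this determinant was not known to be positive or monotone on the whole quadrant. For integer parameters, the largest eigenvalue is equal in law to a last passage time with exponential weights~\cite{Johansson2000,BP,DW2009}. The models of this kind which are solved by Schur processes~\cite{OR} have one parameter for each row and each column, and so have no room for a fractional number of either.

Our proof uses a finite particle system which is solved by determinants of the type found by Sch\"utz~\cite{Schutz} and developed in~\cite{Warren,Johansson2010,DW2008}. Its pushing rule deforms the last passage recursion. A related rule, with geometric--Bernoulli jumps, appears in~\cite[Section~3.2]{CMP}, and the fact that a marginal of a signed Schur measure may be a probability law is used in~\cite{KPS}. Our initial condition is generated by an exponential version of a blocking rule from~\cite{DW2008}; see also~\cite{FW} for random configurations built from triangular arrays of exponential variables. The new point is that the pushing rule produces fractions of a time step, the initial condition produces fractions of a dimension, and the two can be combined without losing positivity.

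Let us define the kernel. Let $g_a(u)=\one_{u>0}\,u^{a-1}e^{-u}/\Gamma(a)$ be the gamma density. For $a\in\R$, let $\cC_a$ be the wedge $\{a+ue^{\pm3\pi i/4}:u\geq0\}$, oriented upwards. All powers take their principal values.

\begin{definition}\label{def:kernel}
For real $N,s,t,x,y>0$, put
\begin{equation}\label{PhiTheta}
\Phi_s(x)=\frac1{2\pi i}\int_{\cC_{-1/2}}e^{wx}\frac{(-w)^N}{(1+w)^s}\,dw,\qquad
\Theta_t(y)=\frac1{2\pi i}\int_{\cC_{1/2}}e^{vy}\frac{(1-v)^t}{v^N}\,dv,
\end{equation}
and
\begin{equation}\label{kernel}
K_N(y,t\,|\,x,s)=\int_0^\infty\Theta_t(y+u)\Phi_s(x+u)\,du-\one_{s>t}\,g_{s-t}(x-y).
\end{equation}
\end{definition}

For integer $N$, we check in Appendix~\ref{app} that
\begin{equation}\label{laguerre}
K_N(y,t\,|\,x,s)=\sum_{k=0}^{N-1}\frac{\widetilde L_k^{t-N}(y)\widetilde L_k^{s-N}(x)}{k!\,\Gamma(s-N+k+1)}\,x^{s-N}e^{-x}-\one_{s>t}\,g_{s-t}(x-y),
\end{equation}
where $\widetilde L_k^a$ is the monic Laguerre polynomial. The main result of~\cite[Section~3]{Ipsen} is that the eigenvalues of the LUP form a determinantal point process with kernel~\eqref{laguerre}, the times being multiples of $N$. Given times $0<t_1<\cdots<t_m$ and levels $r_1,\ldots,r_m$, we write $J=\bigcup_k(r_k,\infty)\times\{t_k\}$ and
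\begin{equation}\label{series}
\det(I-K)_J=\sum_{p=0}^\infty\frac{(-1)^p}{p!}\int_{J^p}\det_{1\leq i,j\leq p}\big(K(\zeta_i\,|\,\zeta_j)\big)\,d\zeta_1\cdots d\zeta_p.
\end{equation}

\begin{theorem}\label{thm:main}
For every real $N>0$ there is a stochastic process $\{\Lambda_N(t)\}_{t\geq0}$, with $\Lambda_N(0)=0$ and nondecreasing right-continuous paths, such that
\begin{equation}\label{main}
\prob\big(\Lambda_N(t_1)\leq r_1,\ldots,\Lambda_N(t_m)\leq r_m\big)=\det(I-K_N)_J
\end{equation}
for all real $0<t_1<\cdots<t_m$ and all $r_1,\ldots,r_m>0$. If $N$ is an integer, then $\{\Lambda_N(Nk)\}_{k=0,1,\ldots}$ has the law of the largest eigenvalue process of the LUP.
\end{theorem}

At equal times, $K_N$ is a gauge transform of the Whittaker kernel
\begin{equation}\label{whittaker}
K^{\rm Wh}_{t,N}(x,y)=\frac{W_+(x)W_-(y)-W_-(x)W_+(y)}{\Gamma(t)\Gamma(N)\sqrt{xy}\,(x-y)},\qquad
W_\pm=W_{\frac{t+N\pm1}2,\frac{t-N}2},
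\end{equation}
see again Appendix~\ref{app}. Let $F_{t,N}(r)$ be the Fredholm determinant of this kernel on $(r,\infty)$.

\begin{corollary}\label{cor:whittaker}
For all real $t,N>0$, the function $F_{t,N}$ is real analytic and strictly increasing on $(0,\infty)$, with limits $0$ and $1$ at the two ends. It is nonincreasing in $t$ and in $N$. The function $\sigma(r)=r\frac d{dr}\log F_{t,N}(r)$ is a nonnegative solution, without poles on $(0,\infty)$, of the $\sigma$-form of Painlev\'e~V,
\begin{equation}\label{PV}
(r\sigma'')^2=\big(\sigma-r\sigma'+2(\sigma')^2+(t+N)\sigma'\big)^2-4(\sigma')^2(\sigma'+t)(\sigma'+N).
\end{equation}
\end{corollary}

Theorem~\ref{thm:main} is a special case of Theorem~\ref{thm:general}, in which time and dimension are each governed by a subordinator with completely monotone L\'evy density.

We end this section with two remarks on the scope of the result. First, there is in general no point process behind~\eqref{main}. For instance, if $N=2$, then~\eqref{laguerre} gives the two-point function
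\[
\frac{(x-y)^2(xy)^{t-2}e^{-x-y}}{\Gamma(t-1)\Gamma(t)}
\]
at time $t$, which is negative for $0<t<1$ and $x\neq y$. Second, we construct one process for each $N$. We make no claim about a joint law for different values of $N$.

\section{A system of pushing particles}
\label{sec:particles}

In this section we fix $2n$ distinct numbers with
\begin{equation}\label{gammas}
0<\gamma_1<\cdots<\gamma_n,\qquad \gamma_j'>\gamma_j\quad(j=1,\ldots,n).
\end{equation}
It is essential for us that the two sequences are allowed to interlace. We write $\mathbb W_k=\{x\in\R^k:x_1\leq\cdots\leq x_k\}$, $D=d/du$ and $e_j(u)=e^{-\gamma_ju}$. Multiplication by the indicator of $(-\infty,r]$ is denoted by $\chi_r$.

For a smooth function $f$ with values in $\R^n$, and $1\leq j\leq k\leq n$, put
\begin{equation}
f^{[j,k]}(u)=e^{\gamma_ju}\prod_{l=j+1}^k(D+\gamma_l)f(u),\qquad
\Psi_f^k(x)=f^{[1,k]}(x_1)\wedge\cdots\wedge f^{[k,k]}(x_k).
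\end{equation}
We omit $k$ when $k=n$. Then $\Psi_f(x)$ is an $n\times n$ determinant. The computations below rest on the identity
\begin{equation}\label{parallel}
Df^{[j,k]}(u)=e^{(\gamma_j-\gamma_{j-1})u}f^{[j-1,k]}(u),\qquad j\geq2,
\end{equation}
which says that the derivative of each of these vectors is parallel to the preceding one. If $f=(e_1,\ldots,e_n)$, the determinant $\Psi_f$ is triangular with constant nonzero diagonal entries. Therefore $\Psi_f$ is a nonzero constant whenever the components of $f$ form a basis of the span of $e_1,\ldots,e_n$.

\begin{definition}\label{def:step}
Let $0<\beta<\beta'$. A \emph{step with parameters $(\beta,\beta')$} moves $x\in\mathbb W_n$ to the random point $Y\in\mathbb W_n$ given by $Y_0=-\infty$ and
\begin{equation}
Y_j=\begin{cases}Y_{j-1}+E_j&\text{if }Y_{j-1}>x_j,\\ x_j+\varepsilon_jE_j&\text{if }Y_{j-1}\leq x_j.\end{cases}
\end{equation}
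Here $E_j$ is exponential with rate $\beta+\gamma_j$, the variable $\varepsilon_j\in\{0,1\}$ vanishes with probability $p_j=(\beta+\gamma_j)/(\beta'+\gamma_j)$, and all these variables are independent.
\end{definition}

Thus a particle which has been overtaken must jump, while any other particle may rest. The limit $\beta'\to\infty$ is the recursion of exponential last passage percolation. With a step we associate the operator
\begin{equation}\label{P}
Pf(u)=\frac\beta{\beta'}\Big(f(u)+(\beta'-\beta)\int_u^\infty e^{-\beta(y-u)}f(y)\,dy\Big).
\end{equation}
Equivalently, $Pf(u)=\E f(u+\xi)$, where $\xi\geq0$ has Laplace transform $(1+w/\beta')/(1+w/\beta)$.

\begin{lemma}\label{lem:step}
Let $f$ be smooth on $(-\infty,r]$, and let $Y$ be obtained by one step from $x\in\mathbb W_n$, where $x_n<r$. Then
\begin{equation}
\E\big[\Psi_f(Y)\one_{Y_n\leq r}\big]=\Psi_{P\chi_rf}(x)\prod_{j=1}^n\frac{p_j\beta'}\beta.
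\end{equation}
\end{lemma}

\begin{proof}
Let $h(u)=\int_u^re^{-\beta(y-u)}f(y)\,dy$, so that $(\beta-D)h=f$ and $h(r)=0$. Put $\theta_j=\beta+\gamma_j$, $R_j=\theta_jh^{[j]}$ and $S_j=p_jf^{[j]}+(1-p_j)R_j$. Then
\begin{equation}\label{RS}
R_j-R_j'/\theta_j=f^{[j]},\qquad S_j=R_j-p_jR_j'/\theta_j,\qquad R_n(r)=0.
\end{equation}
Since $(1-p_j)\theta_j=p_j(\beta'-\beta)$, we also have $S_j=(p_j\beta'/\beta)(P\chi_rf)^{[j]}$. We must therefore show that the expectation equals $S_1(x_1)\wedge\cdots\wedge S_n(x_n)$.

For $u\leq r$, let $\Omega_j(u)$ be the expectation of $f^{[j]}(Y_j)\wedge\cdots\wedge f^{[n]}(Y_n)\one_{Y_n\leq r}$ when the recursion is started from $Y_{j-1}=u$, and let $\Omega_{n+1}=1$. We prove by downward induction on $j$ that
\begin{equation}\label{Omega}
\Omega_j(u)=Z_j(u)\wedge\cdots\wedge Z_n(u),\qquad
Z_k(u)=\begin{cases}R_k(u)&\text{if }u>x_k,\\ S_k(x_k)&\text{if }u\leq x_k.\end{cases}
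\end{equation}
The case $j=1$, $u\leq x_1$ is the lemma.

Assume~\eqref{Omega} for $j+1$, and consider $H(u)=R_j(u)\wedge\Omega_{j+1}(u)$. By~\eqref{parallel} and~\eqref{RS}, the vectors $S_k(x_k)$ and $R_k(x_k)$ differ by a multiple of $R_{k-1}(x_k)$. Hence $H$ is continuous at $u=x_k$ for each $k>j$. If several $x_k$ coincide, we apply this observation to them in increasing order of $k$. Away from these points, differentiating a factor $R_k(u)$ with $k>j$ gives a multiple of the preceding factor, so that $H'=R_j'\wedge\Omega_{j+1}$. Thus $H-H'/\theta_j=f^{[j]}\wedge\Omega_{j+1}$. Moreover $H(r)=0$, because $r>x_n$ and the last factor is $R_n(r)$. Integration gives
\[
H(u)=\int_u^r\theta_je^{-\theta_j(y-u)}f^{[j]}(y)\wedge\Omega_{j+1}(y)\,dy.
\]
If $u>x_j$, the right-hand side is $\Omega_j(u)$ by the definition of a step. If $u\leq x_j$, then
\[
\Omega_j(u)=p_jf^{[j]}(x_j)\wedge\Omega_{j+1}(x_j)+(1-p_j)H(x_j)=S_j(x_j)\wedge\Omega_{j+1}(x_j).
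\]
In both cases we obtain~\eqref{Omega}.
\end{proof}

The parameters $\gamma_j'$ enter through the initial condition.

\begin{definition}\label{def:initial}
We define random points $X^k\in\mathbb W_k\cap(-\infty,0]^k$ for $k=1,\ldots,n$, starting from the empty configuration $X^0$. Given $X^{k-1}$, put $x=(X^{k-1},0)\in\mathbb W_k$ and $x_0=-\infty$, and set
\begin{equation}
X^k_j=\max(x_j-E_{jk},\,x_{j-1}),\qquad j=1,\ldots,k,
\end{equation}
where the $E_{jk}$ are independent and exponential with rates $\gamma_k'-\gamma_j$.
\end{definition}

Only the differences $\gamma_k'-\gamma_j$ with $j\leq k$ occur, and these are positive by~\eqref{gammas}. This is the reason for inserting the particles one at a time.

Let $\cF_k$ be the space of functions on $(-\infty,0]$ which are the sum of a linear combination of $e_1,\ldots,e_k$ and a bounded smooth function with bounded derivatives of all orders. If $f\in\cF_k$, then each $f^{[j,k]}$ is bounded, since the $\gamma_j$ are positive and increasing. The operator
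\[
(D+\gamma_k')^{-1}f(u):=\int_{-\infty}^ue^{-\gamma_k'(u-y)}f(y)\,dy
\]
maps $\cF_k$ to itself, and $D+\gamma_k$ maps $\cF_k$ to $\cF_{k-1}$. We may therefore define linear functionals on $\cF_n$ by
\begin{equation}\label{ell}
\ell_i(f)=\big(L_i(D)f\big)(0),\qquad L_i(z)=\frac1{z+\gamma_i'}\prod_{k=i+1}^n\frac{z+\gamma_k}{z+\gamma_k'},
\end{equation}
where the factors are applied in the order $k=n,n-1,\ldots$.

\begin{lemma}\label{lem:initial}
There is a constant $C>0$ such that $\E\,\Psi_f(X^n)=C\det_{1\leq i,j\leq n}\big(\ell_i(f_j)\big)$ for all $f=(f_1,\ldots,f_n)$ with components in $\cF_n$.
\end{lemma}

\begin{proof}
Consider stage $k$ of the construction, and let $f$ have components in $\cF_k$. Put $h=(D+\gamma_k')^{-1}f$, $\theta_j=\gamma_k'-\gamma_j$ and $R_j=\theta_jh^{[j,k]}$. Then $R_j+R_j'/\theta_j=f^{[j,k]}$. For $j\geq2$ we find
\begin{align*}
\E\big[f^{[j,k]}(X_j^k)\,\big|\,x\big]
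&=\int_{x_{j-1}}^{x_j}\theta_je^{-\theta_j(x_j-y)}f^{[j,k]}(y)\,dy+e^{-\theta_j(x_j-x_{j-1})}f^{[j,k]}(x_{j-1})\\
&=R_j(x_j)+e^{-\theta_j(x_j-x_{j-1})}R_j'(x_{j-1})/\theta_j.
\end{align*}
The last term is a multiple of $R_{j-1}(x_{j-1})$ by~\eqref{parallel}. For $j=1$ the expectation is $R_1(x_1)$, since $R_1$ is bounded. The coordinates of $X^k$ are independent given $x$, and so
\[
\E\big[\Psi_f^k(X^k)\,\big|\,x\big]=\theta_1\cdots\theta_k\,\Psi_h^k(x)
=\theta_1\cdots\theta_k\,\Psi^{k-1}_{(D+\gamma_k)h}(X^{k-1})\wedge h(0).
\]
Applying this for $k=n,\ldots,1$ gives $\E\,\Psi_f(X^n)=C\,\ell_1(f)\wedge\cdots\wedge\ell_n(f)$.
\end{proof}

\section{The top particle and a Fredholm determinant}
\label{sec:fredholm}

We now express the law of the top particle in a form in which the number $n$ of particles no longer appears. We begin with some standard facts about the determinants involved.

Let $A_k,B_k$, for $k=1,\ldots,m$, be continuous functions on $[r_0,\infty)$ which satisfy
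\begin{equation}\label{decay}
|A_k(x)|+|B_k(x)|\leq Ce^{-\delta x}
\end{equation}
for some $\delta>0$, and let $\mu_{kl}$, for $k<l$, be finite positive measures on $\R$. For $r_1,\ldots,r_m\in[r_0,\infty]$, define operators $G$ and $V$ on $\bigoplus_kL^2(r_k,\infty)$ by
\begin{equation}\label{GV}
G(y,k\,|\,x,l)=\int_0^\infty B_k(y+u)A_l(x+u)\,du,\qquad
(V\varphi)_k(y)=\sum_{l>k}\int\varphi_l(y+u)\,\mu_{kl}(du),
\end{equation}
where $\varphi_l$ is extended by zero. The operator $G$ is a product of two Hilbert--Schmidt operators, and $V$ is bounded with $V^m=0$. We can therefore put
\begin{equation}\label{D}
\cD(r_1,\ldots,r_m)=\det\big(I-(I+V)^{-1}G\big).
\end{equation}

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(i)] The function $\cD$ is continuous on $[r_0,\infty]^m$. Setting $r_k=\infty$ amounts to deleting the index $k$, and $\cD(\infty,\ldots,\infty)=1$.
\item[(ii)] The value of $\cD$ is continuous under pointwise convergence of the $A_k,B_k$ with a uniform bound~\eqref{decay}, together with weak convergence of the $\mu_{kl}$.
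\item[(iii)] If the $\mu_{kl}$ have densities, then the Fredholm series~\eqref{series} of the kernel $K=G-V$ converges to $\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard all operators as acting on $\bigoplus_kL^2(r_0,\infty)$. In (i) and (ii), the two factors of $G$ converge in Hilbert--Schmidt norm by dominated convergence. The operators $V$ converge strongly, since the projections onto $L^2(r_k,\infty)$ do so and the Fourier transforms of the $\mu_{kl}$ converge boundedly. As $(I+V)^{-1}$ is a polynomial in $V$, the product $(I+V)^{-1}G$ converges in trace norm.

For (iii), the function $z\mapsto\det(I-z(I+zV)^{-1}G)$ is entire, and near the origin its logarithm is $-\sum_{p\geq1}z^p\tr(K^p-(-V)^p)/p$. A cyclic product of kernels $V$ vanishes identically. Hence the $p$-th trace is the absolutely convergent integral of $K(\zeta_1|\zeta_2)\cdots K(\zeta_p|\zeta_1)$. Decomposing permutations into cycles shows that the Taylor coefficients of the entire function are the terms of~\eqref{series}.
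\end{proof}

\begin{definition}
For $c>0$, let $\cB_c$ be the set of functions
\begin{equation}\label{psi}
\psi(w)=\int_{[c,\infty)}\frac{bw}{w+b}\,\rho(db),\qquad w\in\mathbb C\setminus(-\infty,-c],
\end{equation}
where $\rho$ is a finite positive measure. Convergence in $\cB_c$ means weak convergence of $\rho$. We call $\psi$ \emph{elementary} if
\begin{equation}\label{elementary}
e^{-\psi(w)}=\prod_{j=1}^n\frac{1+w/b_j'}{1+w/b_j}
\end{equation}
for some $n\geq1$ and $2n$ distinct numbers with $c\leq b_j<b_j'$. This corresponds to the measure $\rho(db)=\sum_j\one_{[b_j,b_j']}(b)\,db/b^2$.
\end{definition}

The function~\eqref{psi} is the Laplace exponent of the driftless subordinator with L\'evy density $\int b^2e^{-bu}\rho(db)$. As $c$ varies, we obtain all driftless subordinators which have a completely monotone L\'evy density and a finite exponential moment, see~\cite[Chapter~6]{SSV}.

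Let $\psi,\psi_1,\ldots,\psi_m\in\cB_c$. The first function will play the role of the dimension, and the others that of the time increments. Put $\Sigma_k=\psi_1+\cdots+\psi_k$ and $\cC=\cC_{-c/2}$. From now on, $\mu_{kl}$ is the probability measure with Laplace transform $e^{\Sigma_k-\Sigma_l}$, and
\begin{equation}\label{AB}
A_k(x)=\frac1{2\pi i}\int_\cC e^{wx-\Sigma_k(w)+\psi(-w)}\,dw,\qquad
B_k(y)=\frac1{2\pi i}\int_\cC e^{vy-\psi(v)+\Sigma_k(-v)}\,dv.
\end{equation}

\begin{lemma}\label{lem:dense}
With these choices, $\cD(r_1,\ldots,r_m)$ is defined for all $r_1,\ldots,r_m>0$ and depends continuously on $\psi,\psi_1,\ldots,\psi_m\in\cB_c$. The elementary functions are dense in $\cB_c$.
\end{lemma}

\begin{proof}
There is an $\eta>0$ such that $|w+b|\geq\eta(|w|+b)$ whenever $\pm w\in\cC$ and $b\geq c$. For such $w$,
\[
\frac{|\psi(w)|}{|w|}\leq\frac1\eta\int\frac b{|w|+b}\,\rho(db).
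\]
The right-hand side is bounded and tends to zero as $|w|\to\infty$. By tightness, this holds uniformly along a convergent sequence in $\cB_c$. Consequently~\eqref{decay} holds with $\delta=c/2$ for each $r_0>0$, uniformly along convergent sequences. The exponents converge pointwise, so $A_k$ and $B_k$ converge pointwise and the $\mu_{kl}$ converge weakly. Now apply Lemma~\ref{lem:det}(ii).

For density, it is enough to approximate finite sums of point masses. The measure $a\delta_{b_0}$ is the limit as $p\to\infty$ of the sum of $p$ copies of $\one_{[b_0,\,b_0+ab_0^2/p]}(b)\,db/b^2$. A small perturbation makes all endpoints distinct.
\end{proof}

Suppose now that $\psi,\psi_1,\ldots,\psi_m$ are elementary. Label the pairs $(b_j,b_j')$ of $\psi$ as $(\gamma_j,\gamma_j')$, in such a way that~\eqref{gammas} holds. Start the particle system of Section~\ref{sec:particles} at $Y(0)=X^n$. Let $Y(k)$ be obtained from $Y(k-1)$ by making one step for each pair $(\beta,\beta')$ of $\psi_k$.

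\begin{proposition}\label{prop:finite}
For all $r_1,\ldots,r_m>0$ we have
\begin{equation}
\prob\big(Y_n(1)\leq r_1,\ldots,Y_n(m)\leq r_m\big)=\cD(r_1,\ldots,r_m).
\end{equation}
\end{proposition}

\begin{proof}
We first write the probability as an $n\times n$ determinant, and then follow the usual passage to a Fredholm determinant~\cite{TW,Johansson2003}.

Let $P_k$ be the product of the operators~\eqref{P} over the pairs of $\psi_k$. Define
\[
M_j(v)=\frac{\gamma_j'-\gamma_j}{v+\gamma_j}\prod_{l=j+1}^n\frac{v+\gamma_l'}{v+\gamma_l},\qquad
b_{j,k}(y)=\frac1{2\pi i}\int_\cC e^{vy+\Sigma_k(-v)}M_j(v)\,dv\quad(y>0),
\]
with $\Sigma_0=0$. By the residue theorem, $b_{j,k}$ is a linear combination of $e_j,\ldots,e_n$, and we extend it as such to $\R$. We have $P_kb_{j,k}=b_{j,k-1}$. Furthermore,
\begin{equation}\label{biortho}
\ell_i(b_{j,0})=\delta_{ij}.
\end{equation}
Indeed, $\ell_i(e_l)=L_i(-\gamma_l)$, so the left-hand side is the sum of the residues of $L_iM_j$ at $-\gamma_1,\ldots,-\gamma_n$. If $i<j$, there are no poles at these points. If $i>j$, there are no other poles and $L_iM_j=O(v^{-2})$. If $i=j$, then $L_iM_j=(v+\gamma_j)^{-1}-(v+\gamma_j')^{-1}$.

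By~\eqref{biortho}, the components of $f=(b_{1,m},\ldots,b_{n,m})$ form a basis of the span of $e_1,\ldots,e_n$. Hence $\Psi_f$ is a nonzero constant. We apply Lemma~\ref{lem:step} to each step, starting with the last, and obtain
\begin{equation}\label{backwards}
\prob\big(Y_n(k)\leq r_k\text{ for all }k\big)=C\,\E\,\Psi_{\tilde f}(X^n),\qquad
\tilde f=P_1\chi_{r_1}\cdots P_m\chi_{r_m}f,
\end{equation}
where $C$ does not depend on the levels. To see that the lemma applies, note that all jumps are nonnegative. Neither the event nor $\tilde f$ changes if we replace $r_k$ by $\min_{l\geq k}r_l$ and impose this level after every step belonging to $\psi_k$. The levels are then nondecreasing, so at each stage the function is smooth up to the current level. Also, the top particle is almost surely never at one of the levels, as it starts in $(-\infty,0]$ and its jumps have densities.

Let $\varphi$ be bounded, integrable and supported in $[r,\infty)$ for some $r>0$. For $u\leq0$,
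\[
P_1\cdots P_k\varphi(u)=\int\varphi(x)\,\frac1{2\pi i}\int_\cC e^{w(x-u)-\Sigma_k(w)}\,dw\,dx.
\]
This function and all its derivatives are bounded on $(-\infty,0]$, and
\[
\ell_i(P_1\cdots P_k\varphi)=\int a_{i,k}(x)\varphi(x)\,dx,\qquad
a_{i,k}(x)=\frac1{2\pi i}\int_\cC e^{wx-\Sigma_k(w)}L_i(-w)\,dw.
\]
In the definition of $\tilde f$, write $\chi_{r_k}=1-\one_{(r_k,\infty)}$ and expand the product. We see that the components of $\tilde f$ belong to $\cF_n$ and that
\[
\ell_i(\tilde f_j)=\delta_{ij}-\sum_{p=0}^{m-1}\langle a_i,(-V)^pb_j\rangle=\delta_{ij}-\langle a_i,(I+V)^{-1}b_j\rangle,
\]
where $a_i=(a_{i,k})_{k=1}^m$ and $b_j=(b_{j,k})_{k=1}^m$ are regarded as elements of $\bigoplus_kL^2(r_k,\infty)$. By~\eqref{backwards} and Lemma~\ref{lem:initial}, the probability is a constant multiple of the determinant of this matrix. Letting all levels tend to infinity shows that the constant is one. By the identity $\det(I-XY)=\det(I-YX)$, the probability equals
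\[
\det\Big(I-(I+V)^{-1}\sum_{j=1}^nb_j\otimes a_j\Big).
\]

It remains to show that $\sum_jb_j\otimes a_j=G$. Put
\[
Q_j=\prod_{l=j+1}^n\frac{(z+\gamma_l)(v+\gamma_l')}{(z+\gamma_l')(v+\gamma_l)}.
\]
Then $Q_{j-1}-Q_j=(z-v)L_j(z)M_j(v)$, while $Q_n=1$ and $Q_0=e^{\psi(z)-\psi(v)}$. Summing over $j$ and taking $z=-w$, we get
\[
\sum_{j=1}^nb_{j,k}(y)a_{j,l}(x)=\frac1{(2\pi i)^2}\int_\cC\int_\cC e^{wx+vy-\Sigma_l(w)+\Sigma_k(-v)}\,\frac{e^{\psi(-w)-\psi(v)}-1}{-w-v}\,dv\,dw.
\]
The term $-1$ does not contribute, because its integrand has no singularity in $v$ to the left of $\cC$. Inserting $(-w-v)^{-1}=\int_0^\infty e^{(w+v)u}\,du$ gives $G(y,k\,|\,x,l)$.
\end{proof}

\section{Continuous time and real dimension}

We can now let the number of particles and the number of steps tend to infinity.

\begin{theorem}\label{thm:general}
Let $c>0$ and $\psi,\omega\in\cB_c$. There is a process $\{\Lambda(t)\}_{t\geq0}$, with $\Lambda(0)=0$ and nondecreasing right-continuous paths, such that
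\begin{equation}
\prob\big(\Lambda(t_1)\leq r_1,\ldots,\Lambda(t_m)\leq r_m\big)=\cD(r_1,\ldots,r_m)
\end{equation}
for all $0=t_0<t_1<\cdots<t_m$ and $r_1,\ldots,r_m>0$. Here $\cD$ is given by~\eqref{D} and~\eqref{AB} with $\psi_k=(t_k-t_{k-1})\omega$. The law of $\Lambda(1)$ is unchanged when $\psi$ and $\omega$ are interchanged.
\end{theorem}

\begin{proof}
Fix the times, and approximate $\psi,\psi_1,\ldots,\psi_m$ by elementary functions. For each approximation, the vector $(\max(Y_n(k),0))_{k=1}^m$ is nonnegative and nondecreasing in $k$. By Proposition~\ref{prop:finite} and Lemma~\ref{lem:dense}, the distribution functions of these vectors converge to $\cD$ on $(0,\infty)^m$. By Lemma~\ref{lem:det}(i), $\cD$ is continuous and tends to one at infinity. Hence the vectors converge in law, and $\cD$ is the distribution function of a probability measure on $\mathbb W_m\cap[0,\infty)^m$. The same part of the lemma shows that these measures are consistent. Kolmogorov's theorem gives a process $\Lambda$ with $\Lambda(0)=0$ and $\Lambda(s)\leq\Lambda(t)$ almost surely for each $s<t$.

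By Lemma~\ref{lem:dense}, the law of $\Lambda(t)$ is weakly continuous in $t$. This includes $t=0$, since $A_1=0$ when $\Sigma_1=0$, by Cauchy's theorem. Together with monotonicity, this implies that $\Lambda$ is continuous in probability. Taking right limits along the rationals therefore gives a version with the stated paths.

Finally, let $m=1$ and $t_1=1$. After a translation of $(r,\infty)$ to $(0,\infty)$ we have
\begin{equation}\label{hankel}
\cD(r)=\det(I-\mathsf B_r\mathsf A_r)=\det(I-\mathsf A_r\mathsf B_r),
\end{equation}
where $\mathsf A_r$ and $\mathsf B_r$ act on $L^2(0,\infty)$ with kernels $A_1(r+u+u')$ and $B_1(r+u+u')$. Interchanging $\psi$ and $\omega$ interchanges $A_1$ and $B_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\omega(w)=\log(1+2w)$ belongs to $\cB_{1/2}$, with $\rho(db)=db/b^2$. Apply Theorem~\ref{thm:general} with $\psi=N\omega$. Shifting the variables in~\eqref{PhiTheta} by $1/2$ and deforming the contours, we find
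\[
\Phi_{t_k}(x)=2^{t_k-N}e^{-x/2}A_k(x),\qquad \Theta_{t_k}(y)=2^{N-t_k}e^{y/2}B_k(y),
\]
and also $g_{t_l-t_k}(u)\,du=2^{t_l-t_k}e^{-u/2}\mu_{kl}(du)$. Thus
\[
K_N(y,t_k\,|\,x,t_l)=2^{t_l-t_k}e^{(y-x)/2}\,(G-V)(y,k\,|\,x,l).
\]
The prefactor cancels in each term of~\eqref{series}, and~\eqref{main} follows from Lemma~\ref{lem:det}(iii). If $N$ is an integer and the times are multiples of $N$, then~\eqref{laguerre} is the correlation kernel of the LUP. By inclusion--exclusion, \eqref{series} is then the probability that no eigenvalue lies in $J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:whittaker}]
We have $F_{t,N}(r)=\prob(\Lambda_N(t)\leq r)$. This is nondecreasing in $r$, tends to one as $r\to\infty$, and is nonincreasing in $t$. It is symmetric in $t$ and $N$, and hence nonincreasing in $N$.

The integrals~\eqref{AB} converge for complex $t,N$ and for arguments in the sector $|\arg x|<\pi/4$, with locally uniform exponential decay. So the operators in~\eqref{hankel} are analytic in Hilbert--Schmidt norm, and $F_{t,N}(r)$ is jointly analytic in $t,N,r>0$. If $F_{t,N}$ vanished at some $r>0$, it would vanish on $(0,r]$ by monotonicity, and then identically. Hence $F_{t,N}>0$, and $\sigma$ is analytic and nonnegative on $(0,\infty)$.

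Next we show that $F_{t,N}(r)\to0$ as $r\to0$. By monotonicity we may take $t=N=a$ with $0<a<1$. Then $A_1=B_1$, and collapsing the contour onto the cut gives
\[
A_1(x)=\frac{\sin\pi a}\pi\,e^{-x/2}\int_0^\infty e^{-ux}\Big(1+\frac1u\Big)^a du\geq\frac{\sin\pi a}{\pi x}\,e^{-x/2}.
\]
The operator $\mathsf A_r^2$ is nonnegative. Its norm is continuous in $r$, tends to zero as $r\to\infty$, and is never one because $F_{a,a}>0$. Its eigenvalues therefore lie in $[0,1)$, and
\[
F_{a,a}(r)\leq\exp(-\tr\mathsf A_r^2)=\exp\Big(-\int_r^\infty(x-r)A_1(x)^2\,dx\Big)\longrightarrow0\qquad(r\to0).
\]
In particular $F_{t,N}$ is not constant. Being analytic and monotone, it is strictly increasing.

For $0<t,N<1$, where the Whittaker kernel defines a point process, equation~\eqref{PV} is proved in~\cite[Section~8]{BD}. Both sides are analytic in $t,N,r>0$, so it holds on this whole range.
\end{proof}

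\section{Long-time limit}

It is shown in~\cite{Ipsen} that the kernel of the LUP tends, at long times, to the extended Hermite kernel of Dyson Brownian motion with $N$ particles. The same scaling applies when $N$ is not an integer. Let $\mathcal S$ be the positively oriented boundary of the half-strip $\{\re v\leq\frac12,\ |\operatorname{Im}v|\leq1\}$. For $s,t>0$ and $x,y\in\R$, put
\[
\Phi^\infty_s(x)=\frac1{2\pi i}\int_{-2+i\R}e^{wx+sw^2/2}(-w)^N\,dw,\qquad
\Theta^\infty_t(y)=\frac1{2\pi i}\int_{\mathcal S}e^{vy-tv^2/2}v^{-N}\,dv,
\]
and
\begin{equation}
K_N^\infty(y,t\,|\,x,s)=\int_0^\infty\Theta_t^\infty(y+u)\Phi_s^\infty(x+u)\,du-\one_{s>t}\,\frac{e^{-(x-y)^2/2(s-t)}}{\sqrt{2\pi(s-t)}}.
\end{equation}
For integer $N$ this is the extended Hermite kernel. In general the two integrals are expressed by parabolic cylinder functions. Equal-time determinants of this type are related to Painlev\'e~IV in~\cite{XXZ}.

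\begin{theorem}
Let $N\geq1$ be real. As $T\to\infty$, the finite-dimensional distributions of $(\Lambda_N(Tt)-Tt)/\sqrt T$, $t>0$, converge to those of a real-valued process $\Lambda_N^\infty$, and
\begin{equation}
\prob\big(\Lambda_N^\infty(t_1)\leq r_1,\ldots,\Lambda_N^\infty(t_m)\leq r_m\big)=\det(I-K_N^\infty)_J
\end{equation}
for all $0<t_1<\cdots<t_m$ and $r_1,\ldots,r_m\in\R$.
\end{theorem}

\begin{proof}
Fix the times and a number $r_0<0$ below all the levels, and let $T$ be large. The rescaled kernel $\sqrt T\,K_N(Tt+\sqrt Ty,Tt\,|\,Ts+\sqrt Tx,Ts)$ has the form~\eqref{kernel}, with $g_{s-t}$ replaced by a centred and rescaled gamma density $g^T_{s-t}$, and with $\Phi_s,\Theta_t$ replaced by
\begin{align*}
\Phi_s^T(x)&=\frac1{2\pi i}\int_{-2+i\R}e^{wx}(-w)^N\Big[e^{sw\sqrt T}\big(1+w/\sqrt T\big)^{-Ts}\Big]dw,\\
\Theta_t^T(y)&=\frac1{2\pi i}\int_{\mathcal S}e^{vy}v^{-N}\Big[e^{tv\sqrt T}\big(1-v/\sqrt T\big)^{Tt}\Big]dv.
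\end{align*}
The brackets tend to $e^{sw^2/2}$ and $e^{-tv^2/2}$, locally uniformly. On the unbounded parts of the contours, where $w=-2\pm iu$ and $v=-u\pm i$ with $u\geq0$, their moduli are at most
\[
C\Big(1+\frac{u^2}T\Big)^{-Ts/2}\qquad\text{and}\qquad C\exp\Big(-\frac{tu^2}{2(1+u/\sqrt T)}\Big),
\]
respectively. For the second bound we used $z-\log(1+z)\geq z^2/(2+2z)$ for $z\geq0$. Both bounds decrease in $T$. For large $T$, the first is integrable against $(1+u)^N$ and the second against $e^{|r_0|u}$. By dominated convergence, $\Phi_s^T\to\Phi_s^\infty$ and $\Theta_t^T\to\Theta_t^\infty$ pointwise, with
\[
|\Phi_s^T(x)|\leq Ce^{-2x},\qquad|\Theta_t^T(y)|\leq Ce^{y/2}\qquad(x,y\geq r_0).
\]

Multiply the kernel by the gauge factor $e^{x-y}$. It then has the form $G-V$ of~\eqref{GV}, with $A_k(x)=e^x\Phi^T_{t_k}(x)$, $B_k(y)=e^{-y}\Theta^T_{t_k}(y)$ and $\mu_{kl}(du)=e^ug^T_{t_l-t_k}(u)\,du$. The bound~\eqref{decay} holds uniformly in $T$, and the Fourier transforms of the $\mu_{kl}$ converge to those of the corresponding Gaussian measures. By Lemma~\ref{lem:det} and Theorem~\ref{thm:main}, the distribution functions converge to $\det(I-K_N^\infty)_J$. This limit is continuous and tends to one as the levels tend to $+\infty$.

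It remains to exclude a loss of mass at $-\infty$, and here we use $N\geq1$. By Corollary~\ref{cor:whittaker} we have $F_{Tt,N}\leq F_{Tt,1}$, and by~\eqref{laguerre} the latter is the distribution function of the density $g_{Tt}$. Tightness from below now follows from the central limit theorem.
\end{proof}

\appendix

\section{The Laguerre and Whittaker forms of the kernel}
\label{app}

Here we verify the two forms of the kernel~\eqref{kernel} that were quoted in the Introduction. Both computations are standard.

Let $N$ be an integer. The explicit sum for $\widetilde L_k^a$ gives the first of the following formulas, and Rodrigues' formula together with Hankel's integral for $1/\Gamma$ gives the second:
\[
\frac{\widetilde L_k^a(y)}{k!}=\frac1{2\pi i}\oint_{|v|=1/4}e^{vy}\frac{(1-v)^{a+k}}{v^{k+1}}\,dv,\qquad
\frac{\widetilde L_k^a(x)x^ae^{-x}}{\Gamma(a+k+1)}=\frac1{2\pi i}\int_{\cC_{-1/2}}\frac{e^{wx}(-w)^k}{(1+w)^{a+k+1}}\,dw.
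\]
Both hold for all real $a$. With $q=-w(1-v)/((1+w)v)$ we have
\[
\sum_{k=0}^{N-1}\frac{q^k}{(1+w)v}=\frac{q^N-1}{-w-v}.
\]
The sum in~\eqref{laguerre} is therefore
\[
\frac1{(2\pi i)^2}\int_{\cC_{-1/2}}\oint_{|v|=1/4}e^{wx+vy}\frac{(1-v)^{t-N}}{(1+w)^{s-N}}\,\frac{q^N-1}{-w-v}\,dv\,dw.
\]
The term $-1$ has no pole inside the circle. Writing $(-w-v)^{-1}=\int_0^\infty e^{(w+v)u}\,du$ in the remaining term gives the integral in~\eqref{kernel}.

Now let $N>0$ be real and $s=t$. With $H(w)=(-w)^N(1+w)^{-t}$ we have
\[
K_N(y,t\,|\,x,t)=\frac1{(2\pi i)^2}\int_{\cC_{-1/2}}\int_{\cC_{1/4}}e^{wx+vy}\frac{H(w)}{H(-v)}\,\frac{dv\,dw}{-w-v}.
\]
Multiplication by $x-y$ amounts to applying $\partial_w-\partial_v$ to the exponential. After an integration by parts, the factor $(-w-v)^{-1}$ is replaced by
\[
\frac{(\log H)'(w)-(\log H)'(-v)}{w+v}=\frac t{(1+w)(1-v)}+\frac N{wv}.
\]
Hence
\[
(x-y)K_N(y,t\,|\,x,t)=e^{(y-x)/2}\big(t\,\varphi_{t+1,N}(x)\varphi_{N,t-1}(y)-N\varphi_{t,N-1}(x)\varphi_{N+1,t}(y)\big),
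\]
where
\[
\varphi_{a,b}(x)=\frac1{2\pi i}\int_{\cC_0}e^{wx}\frac{(\frac12-w)^b}{(\frac12+w)^a}\,dw
=\frac{x^{\frac{a-b}2-1}}{\Gamma(a)}\,W_{\frac{a+b}2,\frac{a-b-1}2}(x).
\]
For $a<1$, the last equality follows by collapsing the contour onto $(-\infty,-\frac12]$ and using the Laplace integral for the Whittaker function~\cite[\S13.16]{NIST}. It extends to all $a$ by analyticity. Since $W_{\kappa,\mu}=W_{\kappa,-\mu}$, we conclude that
\[
K_N(y,t\,|\,x,t)=e^{(y-x)/2}(x/y)^{(t-N)/2}K^{\rm Wh}_{t,N}(x,y).
\]

\begin{thebibliography}{99}\small

\bibitem{BD} A.~Borodin and P.~Deift, Fredholm determinants, Jimbo--Miwa--Ueno $\tau$-functions, and representation theory, \emph{Comm. Pure Appl. Math.} \textbf{55} (2002), 1160--1230.

\bibitem{BO} A.~Borodin and G.~Olshanski, Distributions on partitions, point processes, and the hypergeometric kernel, \emph{Comm. Math. Phys.} \textbf{211} (2000), 335--358.

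\bibitem{BP} A.~Borodin and S.~P\'ech\'e, Airy kernel with two sets of parameters in directed percolation and random matrix theory, \emph{J. Stat. Phys.} \textbf{132} (2008), 275--290.

\bibitem{CMP} I.~Corwin, K.~Matveev and L.~Petrov, The $q$-Hahn PushTASEP, arXiv:1811.06475.

\bibitem{DW2008} A.~B.~Dieker and J.~Warren, Determinantal transition kernels for some interacting particles on the line, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{44} (2008), 1162--1172.

\bibitem{DW2009} A.~B.~Dieker and J.~Warren, On the largest-eigenvalue process for generalized Wishart random matrices, \emph{ALEA} \textbf{6} (2009), 369--376.

\bibitem{FW} W.~FitzGerald and J.~Warren, Point-to-line last passage percolation and the invariant measure of a system of reflecting Brownian motions, arXiv:1904.03253.

\bibitem{Gindikin} S.~G.~Gindikin, Invariant generalized functions in homogeneous domains, \emph{Funct. Anal. Appl.} \textbf{9} (1975), 50--52.

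\bibitem{Ipsen} J.~R.~Ipsen, The Laguerre Unitary Process, arXiv:1903.00176.

\bibitem{Johansson2000} K.~Johansson, Shape fluctuations and random matrices, \emph{Comm. Math. Phys.} \textbf{209} (2000), 437--476.

\bibitem{Johansson2003} K.~Johansson, Discrete polynuclear growth and determinantal processes, \emph{Comm. Math. Phys.} \textbf{242} (2003), 277--329.

\bibitem{Johansson2010} K.~Johansson, A multi-dimensional Markov chain and the Meixner ensemble, \emph{Ark. Mat.} \textbf{48} (2010), 79--95.

\bibitem{KPS} A.~Knizel, L.~Petrov and A.~Saenz, Generalizations of TASEP in discrete and continuous inhomogeneous space, \emph{Comm. Math. Phys.} \textbf{372} (2019), 797--864.

\bibitem{OR} A.~Okounkov and N.~Reshetikhin, Correlation function of Schur process with application to local geometry of a random 3-dimensional Young diagram, \emph{J. Amer. Math. Soc.} \textbf{16} (2003), 581--603.

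\bibitem{NIST} F.~W.~J.~Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v{c}ek, \emph{Bernstein Functions}, 2nd ed., De Gruyter, 2012.

\bibitem{Schutz} G.~M.~Sch\"utz, Exact solution of the master equation for the asymmetric exclusion process, \emph{J. Stat. Phys.} \textbf{88} (1997), 427--445.

\bibitem{TW} C.~A.~Tracy and H.~Widom, Correlation functions, cluster functions, and spacing distributions for random matrices, \emph{J. Stat. Phys.} \textbf{92} (1998), 809--835.

\bibitem{Warren} J.~Warren, Dyson's Brownian motions, intertwining and interlacing, \emph{Electron. J. Probab.} \textbf{12} (2007), 573--590.

\bibitem{XXZ} J.~Xia, S.-X.~Xu and Y.-Q.~Zhao, Clarkson--McLeod solutions of the fourth Painlev\'e equation and the parabolic cylinder-kernel determinant, \emph{J. Differential Equations} \textbf{352} (2023), 249--307.

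\end{thebibliography}

\end{document}
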